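\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Bb}{\mathbb B}
\newcommand{\En}{\mathcal E}
\newcommand{\St}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\mathbf e}

\title{The Price of a New Component:\\ A Steiner Limit for Allen--Cahn Shape Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Solano, Darbon and Younes compare shapes of different topology by steering a convective Allen--Cahn equation, with diffusivity $\sigma^2/2$, through a normal velocity in $L^p_tL^r_x$ and a smooth vector field. We ask what this model charges for making a piece of shape appear far from the initial one. We assume $d\ge2$ and $2d<r<\infty$, keep the reaction term and the control weights fixed, and penalize the final mismatch in a Lebesgue norm, with a relative weight sent to infinity after $\sigma\to0$. For $p=r$, the optimal cost is asymptotic to a constant times $\sigma^{2d}\log(1/\sigma)$ times a dynamic Steiner cost: the points where the shapes disagree must travel to the initial boundary, and points that travel together pay once. A small new component is thus charged for its distance and not for its size, and the symmetrized discrepancy violates the triangle inequality. For $p<r$ with $2/p+d/r<1$ we find the exact order of the cost. The main ingredient is an asymptotic formula for the least $L^r$ norm of a drift that carries a Brownian particle with small noise over a unit distance. Its constant is shown to exist, but is not computed.
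\end{abstract}

\section{Introduction}

Michor and Mumford \cite{MM} showed that the simplest way to compare two shapes, by the $L^2$ norm of the normal velocity along a path joining them, always gives zero. Computational anatomy relies instead on flows of smooth vector fields \cite{Younes}, which preserve topology, and on metamorphosis \cite{TY}, which also lets image intensities change. Solano, Darbon and Younes \cite{SDY} returned to normal velocities, adding a little diffusion and a bistable reaction. They start from the characteristic function of a shape and control the equation
\begin{equation}\label{eq:pde}
\partial_tf=\frac{\sigma^2}2\Delta f+I(f)+u|\nabla f|-v\cdot\nabla f,\qquad
I(z)=Wz^2(z-1)^2(z-\tfrac12)\one_{[0,1]}(z).
\end{equation}
The least cost of approaching a target is their measure of discrepancy. They prove that \eqref{eq:pde} is well posed and compute evolutions that change topology, but do not estimate this cost.

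Both controls in \eqref{eq:pde} act by moving level sets. If the target has a component far from the initial shape, the value $1$ must be brought there, against diffusion, through a region where $f$ is almost $0$. What does this cost? The question differs from the one studied for the Allen--Cahn action \cite{KORV,MR}, where the forcing is additive and an interface can be nucleated anywhere at a price proportional to its area.

In this paper we answer it for small $\sigma$ and $2d<r<\infty$, with the end-point penalty of Definition~\ref{def:main}. For $p=r$, the rescaled discrepancy between any two bounded regular shapes converges to a branched transport cost that ignores the transported mass. Branched transport and its dyadic constructions go back to \cite{Xia,MSM}, and our limit is closest in form to the dynamic formulation of \cite{BBS}. Phase-field energies have been designed to approximate branched transport and Steiner trees \cite{San,CFM,BLM}. Here the trees arise from a model built for another purpose.

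The proof rests on a result about one particle. Diffusions with drift in $L^p_tL^r_x$ are well understood qualitatively \cite{KR}. Quantitative Krylov and Khasminskii estimates bound their displacement linearly in time; see \cite{LS} for autonomous drifts that are uniformly locally in $L^r$. We show that, when $r>2d$, a drift whose global $L^r$ norm is bounded in the mean can move a particle a distance of exact order $T(\log T)^{-1/(r-d)}$ in time $T$, with an asymptotic constant. We know of no earlier form of this result. A question in the same spirit, for a different, discrete control, is solved in \cite{FPR}.

Section~\ref{sec:main} states the results. Section~\ref{sec:speed} proves a speed limit, and Section~\ref{sec:constr} constructs drifts that reach it up to a constant. Section~\ref{sec:sharp} shows that the best constants in the two bounds agree. Section~\ref{sec:shapes} returns to shapes.

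\section{Main theorem}\label{sec:main}
\subsection{Summary of notation}

Throughout,
\[
d\ge2,\qquad 2d<r<\infty,\qquad 2<p\le r,\qquad \frac2p+\frac dr<1 .
\]
The last condition is that of \cite{SDY}, and is automatic when $p=r$. We set
\[
\alpha=r-d>d,\qquad r^*=\frac r{r-1},\qquad L=\log(1/\sigma^2).
\]
We write $\|b\|$ for the norm in $L^p([0,1],L^r(\R^d))$, $\Bb(x,R)$ for a closed ball, $x^1$ for the first coordinate of $x$, and $\ee$ for the first basis vector. Constants $c,C$ do not depend on $\sigma$. A probability is \emph{negligible} if it is $O(\sigma^N)$ for every $N$.

A \emph{particle} with drift $b$ and noise $\sigma$ is a solution of
\[
dX_t=b(t,X_t)\,dt+\sigma\,d\beta_t,
\]
where $\beta$ is a Brownian motion and $b$ is deterministic. A drift \emph{takes $K$ to $K'$ with failure $\delta$} if a particle started anywhere in $K$ ends in $K'$ with probability at least $1-\delta$. The \emph{energy} of $b$ is
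\[
\En(b)=\sigma^{-2d}\iint|b|^r\,dx\,dt .
\]
Measuring length in units of $\ell$ and time in units of $s$ gives a drift $b'$ and a noise $\sigma'$ with
\begin{equation}\label{eq:scale}
\sigma'=\sigma\sqrt s/\ell,\qquad \En(b)=\ell^\alpha s^{1-\alpha}\En(b').
\end{equation}
We then write $L'=\log(1/\sigma'^2)$.

\subsection{Useful properties of diffusions}

We use the following standard facts \cite{KR}. If $\|b\|<\infty$, the particle is unique and strong Markov, and its law has the Girsanov density $Z$ with respect to the law $\Pp^0$ without drift. For $\sigma=1$,
\begin{equation}\label{eq:girs}
\E^0\!\int_0^1|b(t,X_t)|^2dt\le C\|b\|^2,\qquad
\E^0Z^q\le C_q\quad(q\in\R,\ \|b\|\le1).
\end{equation}
Girsanov's formula also defines the particle when a field in $L^p_tL^\infty_x$ is added to $b$. Two drifts that agree on an open set of space-time give the same law up to the exit from that set. We use this without further mention, and also the fact that a particle moves like $\sigma\beta$ while it is outside the support of the drift.

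\begin{Lemma}\label{lem:part}
Let $\sigma=1$ and $\Lambda\ge1$. There is a finite partition of $[0,1]$ into intervals $J_n$ such that the restriction of $b$ to $J_n$, rescaled to unit time and unit noise, satisfies $\|b'\|^r\le\Lambda$, and
\begin{equation}\label{eq:part}
\sum_n|J_n|^{1/2}\le1+(\|b\|^r/\Lambda)^{1/\alpha}.
\end{equation}
Moreover, for every $q<\infty$,
\begin{equation}\label{eq:osc}
\big(\E\max_{t\le1}|X_t-X_0|^q\big)^{1/q}\le C_q(1+\|b\|^{r/\alpha}).
\end{equation}
\end{Lemma}
\begin{proof}
Let $a=p\alpha/r>2$. On an interval $J$ we have $\|b'\|^p=|J|^{a/2-1}\int_J\|b(t)\|_{L^r}^pdt$. Choose successive intervals on which this equals $\Lambda^{p/r}$, except that it may be smaller on the last. Omitting the last one, H\"older's inequality gives
\[
\sum|J_n|^{1/2}\le\Big(\sum|J_n|^{1-a/2}\Big)^{1/a}\le(\|b\|^p\Lambda^{-p/r})^{1/a}.
\]
This proves \eqref{eq:part}. For \eqref{eq:osc}, take $\Lambda=1$ and apply \eqref{eq:girs} on each interval.
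\end{proof}

Fix $W>0$ and a Hilbert space $V$ continuously embedded in the bounded $C^1$ vector fields. For $u\in L^p([0,1],L^r)$, $v\in L^p([0,1],V)$ and $f(0)\in L^{r^*}$, equation \eqref{eq:pde} has a unique mild solution in $C([0,1],L^{r^*})\cap C((0,1],W^{1,r^*})$ with $\sqrt t\,\|f(t)\|_{W^{1,r^*}}$ bounded \cite[Theorem~1]{SDY}. It solves
\begin{equation}\label{eq:lin}
\partial_tf=\tfrac{\sigma^2}2\Delta f+b(1-t,\cdot)\cdot\nabla f+I(f)
\end{equation}
with
\begin{equation}\label{eq:bu}
b(1-t,\cdot)=u(t)\,\nabla f(t)/|\nabla f(t)|-v(t)\qquad(0/0=0).
\end{equation}
Conversely, if $\|b\|<\infty$, the contraction argument of \cite{SDY} solves \eqref{eq:lin}. The solution is then that of \eqref{eq:pde} for $v=0$ and $u=b(1-t,\cdot)\cdot\nabla f/|\nabla f|$, and $\|u\|\le\|b\|$.

\begin{Lemma}\label{lem:FK}
Let $f$ solve \eqref{eq:lin} with $f(0)=\one_A$, where $A$ is bounded, and let $g(x)=\Pp(X_1\in A\mid X_0=x)$. Almost everywhere,
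\[
e^{-W}g\le f(1)\le e^Wg,\qquad 0\le1-f(1)\le e^W(1-g).
\]
\end{Lemma}
\begin{proof}
Write $I(f)=c_0f=c_1f-c_1$, where $|c_i|\le W\min(1,|f|)$, and regard $c_0,c_1$ as given coefficients. The Feynman--Kac formula gives
\[
f(1,x)-i=\E_x\Big[(\one_A(X_1)-i)\exp\int_0^1c_i(1-t,X_t)\,dt\Big],\qquad i=0,1 .
\]
The formula is classical for smooth coefficients. It passes to the limit under mollification of $b$ and $c_i$: the solutions of the linear equations converge by the contraction estimates, and the expectations converge because the Girsanov densities do.
\end{proof}

\subsection{Main result}

A \emph{shape} is a nonempty bounded open set that is the interior of its closure and whose boundary has measure zero. For $\gamma\in W^{1,\alpha}([0,1],\R^d)$, let $\nu_\gamma$ be the image of $|\dot\gamma|^\alpha dt$ under $t\mapsto(t,\gamma(t))$. The \emph{cost} of paths $\gamma_1,\dots,\gamma_n$ is the mass of the least upper bound of the measures $\nu_{\gamma_i}$. Since derivatives agree almost everywhere on coincidence sets, it equals
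\[
\int_0^1\sum_{i}|\dot\gamma_i(t)|^\alpha\,\one\{\gamma_i(t)\ne\gamma_j(t)\text{ for all }j<i\}\,dt .
\]

\begin{Definition}\label{def:main}
Let $A,B$ be shapes, and fix $C_{\rm top}>0$. For $\omega>0$, set
\[
\rho_{\sigma,\omega}(A,B)=\inf_{u,v}\Big\{\int_0^1\big(C_{\rm top}\|u(t)\|_{L^r}^p+\|v(t)\|_V^p\big)dt
+\omega(\sigma^{2d}L)^{p/r}\|f(1)-\one_B\|_{L^{r^*}}^{r^*}\Big\},
\]
where $f$ solves \eqref{eq:pde} with $f(0)=\one_A$. With $\Omega=(A\setminus\overline B)\cup(B\setminus\overline A)$, the \emph{dynamic Steiner cost} is
\[
\St(A,B)=\sup_{F\subset\Omega\ \rm finite}\ \inf\big\{\text{cost of }(\gamma_x)_{x\in F}:\ \gamma_x(0)=x,\ \gamma_x(1)\in\partial A\big\}.
\]
\end{Definition}

The first quantity is the value of the control problem of \cite[Section~3]{SDY} for one choice of the end-point functional. Its weight is taken on the scale of the running cost.

\begin{Theorem}\label{th:main}
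There is $\kappa=\kappa(d,r)\in(0,\infty)$ such that, if $p=r$, then for all shapes $A,B$,
\[
\lim_{\omega\to\infty}\liminf_{\sigma\to0}\frac{\rho_{\sigma,\omega}(A,B)}{(\sigma^{2d}L)^{p/r}}
=\lim_{\omega\to\infty}\limsup_{\sigma\to0}\frac{\rho_{\sigma,\omega}(A,B)}{(\sigma^{2d}L)^{p/r}}
=\kappa\,C_{\rm top}\,\St(A,B).
\]
If $p<r$ and $A\ne B$, both double limits are positive and finite.
\end{Theorem}

The constant $\kappa$ is the price of moving a single particle.

\begin{Theorem}\label{th:one}
For every $\theta\in(0,1)$, with $X_0=0$, as $\sigma\to0$,
\[
\inf\Big\{\int_0^1\!\!\int_{\R^d}|b|^r:\ \Pp\big(\max_{t\le1}|X_t|\ge1\big)\ge\theta\Big\}
=(\kappa+o(1))\,\sigma^{2d}\log(1/\sigma^2).
\]
\end{Theorem}

Up to a constant, the limit in Theorem~\ref{th:main} is a packing sum.

\begin{Proposition}\label{prop:pack}
Let $\delta(x)={\rm dist}(x,\partial A)$. Let $\mathcal P$ be the supremum of $\sum_i\delta(x_i)^\alpha$ over the finite sets $\{x_i\}\subset\Omega$ for which the open balls of centers $x_i$ and radii $\delta(x_i)$ are disjoint. Then $\mathcal P\le\St(A,B)\le C(d,r)\mathcal P<\infty$.
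\end{Proposition}

\begin{enumerate}[label={\bf\arabic*.},wide]
\item Let $p=r$, let $A_0$ be the open unit ball, and let $A_\pm$ be its union with the open ball of radius $\epsilon$ about $\pm3\ee$. Removing the small ball costs $\St(A_\pm,A_0)\le C\epsilon^\alpha$. Creating it costs $\St(A_0,A_\pm)\ge2^\alpha$, however small it is. Likewise $\St(A_\pm,A_\mp)\ge2^\alpha$. The authors of \cite{SDY} symmetrize by $d_\sigma(A,B)=\min(\rho(A,B),\rho(B,A))$ and make no claim about the triangle inequality. For $\rho=\rho_{\sigma,\omega}$ it fails, as it does for every positive power of $d_\sigma$: the ratio of $d_\sigma(A_+,A_-)$ to $d_\sigma(A_+,A_0)+d_\sigma(A_0,A_-)$ is arbitrarily large when $\epsilon$ is small, $\omega$ large and $\sigma$ small.

\item By \eqref{eq:scale}, Theorem~\ref{th:one} has a long-time form. With unit noise and $\frac1T\int_0^T\|b(t)\|^r_{L^r}dt\le1$, the greatest distance that can be reached by time $T$ with probability $\theta$ is asymptotic to $T(\kappa\log T)^{-1/\alpha}$.

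\item Heuristically, a trap moving at unit speed has radius at least $\sigma^2$, and must keep its particle for $\sigma^{-2}$ relaxation times. A single round trap needs radius $\sigma^2L$ for this and costs $\sigma^{2d}L^d$. We reach $\sigma^{2d}L$ with a hierarchy of leaky traps, each collecting what the earlier ones have lost. The condition $r>2d$ makes it affordable to fill the traps along a dyadic tree.
\end{enumerate}

\section{A speed limit}\label{sec:speed}

\begin{Proposition}\label{prop:speed}
If $L\ge4$, $X_0=0$ and $\Pp(\max_{t\le1}|X_t|\ge D)\ge\theta$, then
\[
D\le C\Big(\frac{\|b\|^r}{\sigma^{2d}L}\Big)^{1/\alpha}+C\sqrt{\sigma/\theta},\qquad C=C(d,p,r).
\]
\end{Proposition}

The idea is to condition the particle on arriving. All its quantiles then have to move, and those of order $e^{-1},e^{-2},\dots,e^{-L/4}$ must be paid for separately. The next lemma measures their total progress. Let
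\[
G(w)=\log(1+e^\Lambda w),\qquad\Lambda\ge1,
\]
and let $Y$ be $X^1$ stopped on entering $[D,\infty)$.

\begin{Lemma}\label{lem:step}
Let $\sigma=1$ and $\|b\|^r\le\Lambda$. For any initial law, the functions $w_i(x)=\Pp(Y_i\le x)$ satisfy
\[
\int_{-\infty}^{D-2}\big(G(w_0)-G(w_1)\big)_+dx\le C\Lambda .
\]
\end{Lemma}
\begin{proof}
For an interval $J$, let $N(J)=\|b\one_{\{y^1\in J\}}\|^r$. Since $p\le r$, $N$ is superadditive on disjoint intervals. Thus $N_x=N((x-2,x+2))$ satisfies $\int N_x\,dx\le4\Lambda$. We claim that
\begin{equation}\label{eq:stay}
w_1(x)\ge e^{-C(1+N_x)}w_0(x),\qquad x\le D-2 .
\end{equation}
By the strong Markov property it suffices to consider a particle that starts, at some time in $[0,1]$, from a point $y$ with $y^1\in[x-1,x]$. Let $S$ be the event that $|X^1-y^1|$ stays below $1$ and $X^1_1\le y^1$. Then $\Pp^0(S)\ge c$, and $\Pp(S)$ is unchanged if we restrict $b$ to the slab over $(x-2,x+2)$. For this drift, \eqref{eq:girs} gives $\E^0|\log Z|\le C(1+N_x)$. Jensen's inequality yields
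\[
\Pp(S)\ge\Pp^0(S)\exp\big(-\E^0|\log Z|/\Pp^0(S)\big),
\]
which proves \eqref{eq:stay}. In particular $G(w_0(x))-G(w_1(x))\le C(1+N_x)$.

Call $x$ bad if $N((x-k,x+k))>k$ for some $k\ge1$. By Vitali's lemma the bad set has measure at most $C\Lambda$, so it contributes at most $C\Lambda$ to the integral.

Suppose $x$ is not bad. To pass $x$, a particle starting at level $x-k$, $k\ge1$, must leave the slab over $(x-2k,x)$. Apply \eqref{eq:osc} with $q=4$ to the drift restricted to this slab. As $\alpha>2$, the probability is at most $Ck^{-2}$. Also $w_1(x)\ge cw_0(x)$ by \eqref{eq:stay}. Hence
\[
G(w_0(x))-G(w_1(x))\le C\,\frac{\Pp(Y_0\le x<Y_1)}{w_0(x)+e^{-\Lambda}}
\le C\int_{(-\infty,x]}\frac{(1+x-y)^{-2}}{w_0(y)+e^{-\Lambda}}\,dw_0(y).
\]
The integral of the right side over $x$ is at most $CG(1)\le C\Lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:speed}]
Changing $D$ and $\theta$ by dimensional factors and rotating, we may assume that $S=\{Y_1=D\}$ has probability at least $\theta$. First let $\sigma=1$. Let $t_n$ be the end points of the partition in Lemma~\ref{lem:part}, and set
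\[
h_n=\frac{\Pp(S\mid\mathcal F_{t_n})}{\Pp(S)},\qquad
w_n(x)=\E[h_n\one_{Y_{t_n}\le x}],\qquad \tilde w_n(x)=\E[h_n\one_{Y_{t_{n+1}}\le x}].
\]
Lemma~\ref{lem:step}, rescaled and applied under the probability $h_n\Pp$, gives
\[
\int_0^{D-2}\big(G(w_n)-G(\tilde w_n)\big)dx\le C\Lambda|J_n|^{1/2}.
\]
Since $h$ is a martingale,
\[
w_{n+1}(x)-\tilde w_n(x)=\E\big[(h_{n+1}-h_n)(\one_{Y_{t_{n+1}}\le x}-\one_{Y_{t_n}\le x})\big].
\]
We have $\sum\E(h_{n+1}-h_n)^2\le1/\theta$, and $\E(Y_{t_{n+1}}-Y_{t_n})^2\le C\Lambda^{2/\alpha}|J_n|$ by \eqref{eq:osc}. By Cauchy--Schwarz,
\[
\sum_n\|w_{n+1}-\tilde w_n\|_{L^1}\le C\Lambda^{1/\alpha}\theta^{-1/2}.
\]
On $[0,D-2]$ the first $w_n$ equals $1$ and the last equals $0$. Moreover $G(1)\ge\Lambda$ and $G'\le e^\Lambda$. Summing over $n$ and using \eqref{eq:part}, we obtain
\[
D\le C(\|b\|^r/\Lambda)^{1/\alpha}+Ce^\Lambda\theta^{-1/2}.
\]
For general $\sigma$, divide lengths by $\sigma$, which multiplies $\|b\|^r$ by $\sigma^{-\alpha-2d}$, and take $\Lambda=L/4$.
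\end{proof}

\section{Construction of carriers}\label{sec:constr}

In this section and the next, $p=r$. We aim at the following objects.

\begin{Definition}\label{def:carrier}
We say that there are \emph{carriers of price $k$} if the following holds for all $\lambda,a>0$ and all sufficiently small $\sigma$. Whenever $\ell=|z-y|$ and $s$ lie in $[L^{-a},L^a]$, there is a drift on $[0,s]$ that
\begin{enumerate}[label=(\roman*),nosep]
\item has energy at most $k(1+\lambda)L\,\ell^\alpha s^{1-\alpha}$;
\item is supported at time $t$ within $\sigma^{1/3}$ of $y+\frac ts(z-y)$;
\item takes $\Bb(y,\sigma^{2/3})\cup\Bb(z,\sigma^{2/3})$ to $\Bb(z,\sigma^{3/4})$ with failure $e^{-\lambda L}$.
\end{enumerate}
\end{Definition}

We proceed in three steps.
\begin{enumerate}[nosep]
\item We gather a cube to its center, wasting a power of a logarithm.
\item We combine $N$ copies of a drift so that its failure is raised nearly to the power $N$, and iterate.
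\item We show that a much weaker kind of drift can be turned into carriers of nearly the same price.
\end{enumerate}
The second step is in the spirit of von Neumann's use of redundancy \cite{vN}.

\subsection{Gathering}

Fix $\vartheta\in(0,1)$ with $\vartheta(\alpha-1)<\alpha-d$. The \emph{dyadic schedule} of depth $J$ in a unit cube has stages $j=J,\dots,1$, whose durations $s_j$ are proportional to $2^{-j\vartheta}$ and sum to $1$. In stage $j$, the centers of the dyadic subcubes of side $2^{-j}$ move uniformly to the centers of their parents. This is the usual construction of branched transport \cite{Xia,MSM}. Its cost is bounded independently of $J$, since
\begin{equation}\label{eq:dyadic}
\sum_j2^{jd}\,2^{-j\alpha}s_j^{1-\alpha}\le C .
\end{equation}

\begin{Lemma}\label{lem:gather}
Let $Q$ be a union of $M$ closed cubes of a grid of side $\ell$, and let $s>0$. Suppose that $\sigma'=\sigma\sqrt s/\ell\le c$ and $\log(1/\sigma')\le H\le\sigma'^{-1/2}$. There is a drift on $[0,s]$, supported within $C\sigma\sqrt s$ of $Q$ and of energy at most $CMH^r\ell^\alpha s^{1-\alpha}$, with the following property. With failure $e^{-H}$, a particle started at $x\in Q$ ends within $\sigma^2s/\ell$ of the center of one of the cubes, and that cube meets $\Bb(x,\ell/4)$.
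\end{Lemma}
\begin{proof}
We may take $\ell=s=1$. Let $R_j=\sigma^22^{j(1-\vartheta)}$, and let $J$ be least with $R_J\ge\sqrt d\,2^{-J}$. Then $R_J\le C2^{-J}\le C\sigma$. Let $\gamma_i$ be the paths of the dyadic schedules of depth $J$ in all the cubes, and let $R(t)$ decrease affinely from $R_j$ to $R_{j-1}$ in stage $j$. Then $|\dot\gamma_i|+|\dot R|\le C\sigma^2/R$.

Let $\gamma(t)$ denote the point $\gamma_i(t)$ nearest to $x$, with the least index in case of a tie. Put $y=|x-\gamma|/R$, $\Theta=4H$, and
\[
b=\Big[\dot\gamma+\Big(\frac{\dot R}R-\frac{2\Theta\sigma^2}{R^2}\Big)(x-\gamma)\Big]\one_{y<1}.
\]
Then $|b|\le CH\sigma^2/R$. Stage $j$ has energy at most $CMH^r2^{jd}s_j(\sigma^2/R_j)^\alpha$, and \eqref{eq:dyadic} gives the energy bound.

For $y<1$, the space-time generator applied to $e^{\Theta y^2}$, with the index of $\gamma$ frozen, equals
\[
\Theta\sigma^2R^{-2}(d-2\Theta y^2)e^{\Theta y^2}\le CH\sigma^{-2}.
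\]
By Tanaka's formula, taking the minimum over the indices only adds a nonincreasing process. Initially $y\le1/2$. So $y$ reaches $1$ with probability at most $e^{-4H}(e^H+CH\sigma^{-2})\le\frac12e^{-H}$. Otherwise the particle ends within $R_0=\sigma^2$ of a center.

After a bounded number of stages, $R_j<2^{-j-1}$. From then on each ball lies in the interior of its unit cube, and the particle cannot change cube. Before that, the drift moves it by at most $CH2^{-J}\le C\sqrt\sigma$. The noise moves it by more than $1/8$ with probability at most $Ce^{-c/\sigma^2}\le\frac12e^{-H}$.
\end{proof}

\subsection{Amplification}

Let $\Lambda_0=\Lambda_0(d,r)$ be large.

\begin{Definition}
A \emph{shuttle} of reliability $\Lambda\ge\Lambda_0$ and price $k$ consists of a noise $\sigma\in[e^{-\Lambda^2},1]$ and a drift supported in $[0,1]\times\Bb(0,4d)$, of energy at most $k\Lambda$, that takes $\Bb(0,\sigma^2)$ to $\Bb(\ee,\sigma^2)$ with failure $e^{-\Lambda}$.
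\end{Definition}

Shuttles exist: gather the cube of side $3$ about $\ee$ in unit time, with $H=\Lambda$ and $\sigma=\Lambda^{-2}$. We first place many copies end to end.

\begin{Lemma}\label{lem:relay}
Given a shuttle and an integer $m\in[\Lambda^{13r},e^\Lambda]$, let $w=m^{3/4}$. For the same noise there is a drift, called a \emph{relay}, of duration $m+10w$ and energy at most $m(k\Lambda+1)$, supported at time $t$ in $\Bb(t\ee,Cw)$. It takes $\Bb(0,w)$ to $\Bb(m\ee,\sigma^2)$ with failure $2me^{-\Lambda}$, and $\Bb(m\ee,w)$ to $\Bb(m\ee,\sigma^2)$ with failure $2e^{-\Lambda^3}$.
\end{Lemma}
\begin{proof}
Gather the cube of side $2w$ about $0$ in time $2w$. Run $m$ translates of the shuttle in succession. Then gather the cube of side $8w$ about $m\ee$ in time $8w$. With $H=\Lambda^3$, the two gatherings have energy at most $C\Lambda^{3r}w\le m$.

Only the last assertion needs comment. With failure $e^{-\Lambda^3}$, the oscillation of $\sigma\beta$ is less than $w$. A particle started in $\Bb(m\ee,w)$ then meets no drift before the shuttles reach $\Bb(m\ee,2w)$. The remaining shuttles are supported in $\Bb(m\ee,3w)$. So the particle is in $\Bb(m\ee,4w)$ when the last gathering begins.
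\end{proof}

\begin{Lemma}\label{lem:amp}
Given a shuttle and an integer $N\in[2,\Lambda]$, there is a shuttle with
\[
\Lambda'=N(\Lambda-C_1\log\Lambda),\qquad
k'+1\le(k+1)\Big(1+C\frac{\log\Lambda}\Lambda\Big),\qquad \sigma'\ge\sigma\Lambda^{-C},
\]
where $C$ and $C_1$ depend only on $d$ and $r$.
\end{Lemma}
\begin{proof}
Let $T=\lceil\Lambda^2\rceil$, $n=\lceil\Lambda^{4r}\rceil$, $m=n^{10}$ and $w=m^{3/4}$. Place stations at $im\ee$ for $0\le i\le nT$. We send $N$ convoys along this line, in rounds $\tau=0,\dots,T+2N-3$. Convoy $a\in\{0,\dots,N-1\}$ is active in round $\tau$ if $0\le\tau-2a<T$. It then runs $n$ successive relays over the stretch from station $n(\tau-2a)$ to station $n(\tau-2a+1)$. Active convoys run simultaneously, on stretches at least $n$ stations apart.

Each round ends by gathering the $nT+1$ cubes of side $m$ about the stations, in time $nm/\Lambda$. After the last round, gather the cube of side $2w$ about the last station in time $2w$. Always take $H=\Lambda^3$.

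\emph{Energy.} The length is $\ell=nTm$, and the duration $s$ satisfies $\ell\le s\le\ell(1+C/\Lambda)$. As $r>4$ and $\alpha>2$, the gatherings at the ends of the rounds have total energy at most
\[
CT\,\ell\,\Lambda^{3r}(n/\Lambda)^{1-\alpha}\le C\ell\Lambda^{3-r}\le\ell .
\]
The whole energy is therefore at most $N\ell(k\Lambda+2)$.

\emph{Failure.} Start a particle in $\Bb(0,2)$. Discard the events that $\sigma\beta$ oscillates by more than $w/2$, that one of the gatherings just described fails, or that a relay begins with the particle within $w$ of its destination and does not deliver it. Their total probability is at most $\Lambda^Ce^{-\Lambda^3}$. A \emph{mishap} occurs when a relay begins with the particle within $w$ of its origin and does not deliver it. The relays occupy at most $2nT$ time slots, and in each slot a mishap has conditional probability at most $3me^{-\Lambda}$. So $N$ or more mishaps have probability at most $(6nTme^{-\Lambda})^N$.

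Each round begins with the particle within $w/2$ of a station. If that station is in no active stretch, the particle stays there. If it is in an active stretch and no mishap occurs, the particle is picked up and ends at the last station of the stretch. If a mishap occurs, the particle remains within $Cw$ of the stretch, and is gathered to one of its stations. In that case its index drops by at most $n$. No mishap can occur once a round begins at station $nT$.

By induction, if $a<N$ mishaps occur before round $\tau$, that round begins at a station of index at least $n\min(\tau-2a,T)$. With fewer than $N$ mishaps the particle thus ends within $\sigma^2$ of the last station. The total failure is at most $e^{-\Lambda'}$.

Finally rescale by $\ell$ and $s$, using \eqref{eq:scale}. The radius $\sigma'^2$ corresponds to $\sigma^2s/\ell\in[\sigma^2,2]$ in the old units, so we obtain a shuttle with the stated parameters.
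\end{proof}

\begin{Proposition}\label{prop:carrier}
If there is a shuttle of reliability $\Lambda$ and price $k$, there are carriers of price $k+C(k+1)\Lambda^{-1}\log\Lambda$. In particular there are carriers of some finite price.
\end{Proposition}
\begin{proof}
Iterate Lemma~\ref{lem:amp} with $N=2$. The reliabilities satisfy $\frac32\Lambda_j\le\Lambda_{j+1}\le2\Lambda_j$. Hence all the prices obey the stated bound, and the noises are $e^{-O(j^2)}$.

Given a small $\sigma$, choose $j$ with $L^{2/3}\le\Lambda_j\le2L^{2/3}$. Apply the lemma once more, with the least $N$ for which $\Lambda'\ge(1+\lambda)L+L^{2/3}$. This is allowed because $N=O(L^{1/3})$. We get a shuttle with $\Lambda'=(1+\lambda+o(1))L$ and noise $\sigma_*=e^{-O(\log^2L)}$, and the price grows by $o(1)$.

Form a relay of $m$ copies and rescale it to length $\ell$ and noise $\sigma$. Its duration becomes
\[
(m+10m^{3/4})\,\sigma_*^2\ell^2/(m\sigma)^2 .
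\]
Take the least $m$ for which this is at most $s$, and use no drift for the remaining time, which is $O(s/m)$. Then $\log m=L+O(\log^2L)$, so $2me^{-\Lambda'}\le\frac12e^{-\lambda L}$. The radii $w$ and $\sigma_*^2$ become $\sigma^{1/2+o(1)}$ and $\sigma^{2+o(1)}$. This gives (ii) and (iii), and \eqref{eq:scale} gives (i) after increasing $C$.
\end{proof}

\begin{Corollary}\label{cor:gather}
Fix a cube of side $\ell$ and $s,\lambda>0$. For small $\sigma$ there is a drift on $[0,s]$, supported within $o(1)$ of the cube and of energy at most $C(d,r)(1+\lambda)L\ell^\alpha s^{1-\alpha}$, that takes the cube to within $\sigma^{3/4}$ of its center with failure $e^{-\lambda L}$.
\end{Corollary}
\begin{proof}
Let $J$ be least with $2^{J(\alpha-d)}\ge L^{2r}$. In time $s/2$, apply Lemma~\ref{lem:gather} with $H=L^2$ to the subcubes of side $2^{-J}\ell$. This has bounded energy. In the remaining time, follow the dyadic schedule with carriers of failure $e^{-(\lambda+1)L}$. Serve different parents simultaneously, and the $2^d$ children of one parent in turn. Outside a negligible event, a waiting particle stays within $\sigma^{2/3}$ of its center. A particle meets at most $2^dJ=O(\log L)$ carriers, and \eqref{eq:dyadic} bounds the energy.
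\end{proof}

\subsection{Attainable prices}

\begin{Definition}\label{def:att}
A number $k>0$ is \emph{attainable} if there is $\lambda>0$ with the following property. For every $\eta>0$ there are arbitrarily small $\sigma$ and drifts supported in $[0,1]\times\Bb(0,2)$, of energy at most $k\lambda L$, that take $\{0\}$ to $\Bb(\ee,\eta)$ with failure $e^{-\lambda L}$.
\end{Definition}

\begin{Proposition}\label{prop:att}
If $k$ is attainable, there are carriers of every price greater than $k$.
\end{Proposition}
\begin{proof}
Fix a small $\eta$, and take a drift $b$ as in the definition with $\sigma$ very small. Let $\Phi(t,x)$ be the probability of missing $\Bb(\ee,\eta)$ when starting from $(t,x)$. By Proposition~\ref{prop:speed} there is $\delta\in(0,\eta)$, independent of $\sigma$, such that the particle stays in $\Bb(0,\eta)$ up to time $\delta$ with probability at least $1/2$.

Let $\tau=\sigma^2/L$. Choose $[t_0,t_0+\tau]\subset[0,\delta]$ on which the energy is at most $2k\lambda L\tau/\delta$. Since $\E\Phi(t_0,X_{t_0})\le e^{-\lambda L}$, some $y\in\Bb(0,\eta)$ has $\Phi(t_0,y)\le2e^{-\lambda L}$. Rescaled to unit time and unit noise, the drift on this interval has energy $O(L^{1-\alpha/2})\le1$. On this interval, apply H\"older's inequality three times: to remove the drift using \eqref{eq:girs}, to translate the Gaussian, and to restore the drift. This gives a Harnack inequality with a power, as in \cite{Wang}:
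\[
\Phi(t_0,y')\le C_\eta\Phi(t_0,y)^{1-\eta}\qquad\text{for }|y'-y|\le\sigma\sqrt\tau=\sigma^2/\sqrt L .
\]

Now run four drifts in succession, with $H=L^2$ in the first and the last.
\begin{enumerate}[nosep]
\item Lemma~\ref{lem:gather} for the cube of side $\sigma$ about $y$, in time $\sigma/L$.
\item The drift $b$ on $[t_0,1]$.
\item Corollary~\ref{cor:gather} for the cube of side $4\eta$ about $y+\ee$, in time $\eta$.
\item Lemma~\ref{lem:gather} for the cube of side $2\sigma^{3/4}$ about $y+\ee$, in time $2\sigma^{3/4}$.
\end{enumerate}
The result takes $\Bb(y,2\sigma^2)$ to $\Bb(y+\ee,\sigma^2)$ with failure $e^{-(1-2\eta)\lambda L}$. Its duration is in $[1,1+2\eta]$, and its energy is at most $k\lambda L+C(1+\lambda)\eta L+o(1)$. Translating and rescaling time, we get a shuttle of price $k+O(\eta)$ and arbitrarily large reliability. Apply Proposition~\ref{prop:carrier}.
\end{proof}

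\section{The sharp constant}\label{sec:sharp}

Define, with $X_0=0$,
\begin{equation}\label{eq:kappa}
\kappa=\inf_{0<\theta<1}\ \liminf_{\sigma\to0}\ \inf\big\{\En(b)/L:\ \Pp(\max_{t\le1}|X_t|\ge1)\ge\theta\big\}.
\end{equation}
It is positive by Proposition~\ref{prop:speed} and finite by Proposition~\ref{prop:carrier}. This section proves the following.

\begin{Proposition}\label{prop:sharp}
Every $k>\kappa$ is attainable. Hence there are carriers of every price greater than $\kappa$.
\end{Proposition}

Theorem~\ref{th:one} follows: its lower bound is \eqref{eq:kappa}, and for its upper bound we use a carrier with small $\lambda$ and length slightly greater than $1$.

\subsection{Admissible paths}

The \emph{energy measure} of $b$ is $\mu^b=\sigma^{-2d}L^{-1}|b|^r\,dt\,dx$.

\begin{Lemma}\label{lem:disp}
Let $\epsilon\in(0,1)$. Outside an event that is negligible uniformly in the drift, the initial law and $0\le t'<t''\le1$,
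\begin{equation}\label{eq:disp}
\max_{[t',t'']}|X-X_{t'}|\le\epsilon+(1+\epsilon)(t''-t')^{1-1/\alpha}\big(\mu^b(\mathcal T)/\kappa\big)^{1/\alpha},
\end{equation}
where $\mathcal T=\{(t,x):t'\le t\le t'',\ |x-X_t|\le\epsilon\}$.
\end{Lemma}
\begin{proof}
Let $\delta=L^{-2}$, and let $\epsilon'$ be small compared with $\epsilon$. From time $t'$, cut the trajectory into steps, each ending when the particle is at distance $\delta$ from where the step began. Call a step beginning at $(t,y)$ cheap if it is completed by time $t''$ and its duration $\tau$ satisfies
\[
\mu^b([t,t+\tau]\times\Bb(y,\delta))\le(1-\epsilon')\kappa\,\delta^\alpha\tau^{1-\alpha}.
\]
Let $\tau_*$ be the largest $\tau\le t''-t$ satisfying this inequality. Restrict $b$ to the corresponding cylinder, and rescale by $\delta$ and $\tau_*$. The new energy is at most $(1-\epsilon')\kappa L$, and $L'\ge L-4\log L$. By \eqref{eq:kappa}, for small $\sigma$ the step is cheap with conditional probability at most $\epsilon'$.

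By Azuma's inequality, outside a negligible event, at most $2\epsilon'n$ of the first $n$ steps are cheap, for every $n\ge\epsilon'L^2$. Let $n$ be the number of completed steps, so that the displacement is at most $(n+1)\delta$. If $n<\epsilon'L^2$ we are done. Otherwise we sum over the $n'\ge(1-2\epsilon')n$ steps that are not cheap. Jensen's inequality gives $\mu^b(\mathcal T)\ge(1-\epsilon')\kappa(n'\delta)^\alpha(t''-t')^{1-\alpha}$.
\end{proof}

Consider now noises $\sigma_j\to0$ and drifts whose energy measures have bounded mass and converge vaguely on $[0,1]\times\R^d$ to $\mu$. Call $\gamma\in W^{1,\alpha}$ \emph{admissible} if $\kappa\nu_\gamma\le\mu$.

\begin{Corollary}\label{cor:adm}
Let $K$ be compact. The admissible paths that meet $K$ form a compact set for uniform convergence. Let $\epsilon>0$ and $t<1$. Outside a uniformly negligible event, a particle started in $K$ at time $t$ stays on $[t,1]$ within $\epsilon$ of an admissible path with $\gamma(t)\in K$.
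\end{Corollary}
\begin{proof}
A continuous path is admissible if and only if
\[
\kappa|\gamma(t'')-\gamma(t')|^\alpha(t''-t')^{1-\alpha}\le\mu\big(\text{graph of }\gamma|_{[t',t'']}\big)
\]
for all dyadic intervals. One direction is H\"older's inequality. In the other, the dyadic interpolants are bounded in $W^{1,\alpha}$, and we differentiate the inequality. This condition is closed under uniform limits and gives a uniform H\"older bound, whence compactness.

For the second assertion we may take $t=0$, since paths on $[t,1]$ can be extended by a constant. Suppose that a sequence of continuous paths starting in $K$ satisfies \eqref{eq:disp}, for the successive energy measures and with $\epsilon_j\to0$, on all dyadic intervals up to a generation tending to infinity. The sequence is equicontinuous, and by the criterion above its limits are admissible. Hence, for large $j$, being within $\epsilon$ of an admissible path follows from finitely many fixed instances of \eqref{eq:disp}.
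\end{proof}

\subsection{The motion of exponentially small quantiles}

Keep this sequence of drifts. Let the initial laws be measures of mass at most $1$ on a compact set $K$, and let $P_j$ be the resulting measures on paths. Pass to a subsequence along which $-L^{-1}\log P_j(O)$ converges in $[0,\infty]$ for every $O$ in a countable base of open sets. Let $\mathcal J(\gamma)$ be the supremum of these limits over $O\ni\gamma$. This is the standard construction of a rate function \cite[Theorem~4.1.11]{DZ}.

By Corollary~\ref{cor:adm}, $\mathcal J$ is infinite off the compact set of admissible paths starting in $K$, and the complement of any neighborhood of that set is negligible. Hence, for $O$ open and $\mathcal C$ closed,
\begin{equation}\label{eq:ldp}
\liminf_j\frac{\log P_j(O)}L\ge-\inf_O\mathcal J,\qquad
\limsup_j\frac{\log P_j(\mathcal C)}L\le-\min_{\mathcal C}\mathcal J .
\end{equation}
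Let $\xi_0=\min\mathcal J\in[0,\infty]$. For finite $\xi\ge\xi_0$, set
\[
q_\xi(t)=\min\{\gamma^1(t):\mathcal J(\gamma)\le\xi\}.
\]

\begin{Lemma}\label{lem:levels}
If $k$ is not attainable, then
\[
\int_{\xi_0}^\infty\big(q_\xi(1)-q_\xi(0)\big)_+^\alpha\,d\xi\le\frac1k\,\mu([0,1]\times\R^d).
\]
\end{Lemma}
\begin{proof}
\emph{Step 1: admissible paths are locally straight.} The measures $\nu_\gamma$ of admissible paths have a least upper bound $\nu\le\mu/\kappa$. It is already the least upper bound over a countable family $(\gamma_i)$. Thus $\nu=\nu_t\,dt$ with $\nu_t=\sum_x|\zeta_t(x)|^\alpha\delta_x$, where $\zeta_t(x)=\dot\gamma_i(t)$ if $x=\gamma_i(t)$ for some $i$, and $\zeta_t(x)=0$ otherwise. Every admissible path satisfies $|\dot\gamma(t)|^\alpha\le\nu_t(\{\gamma(t)\})$ almost everywhere. In particular each $q_\xi$ is absolutely continuous.

We claim that for almost every $t$ and every $x$, as $s\downarrow0$,
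\begin{equation}\label{eq:straight}
\max_{t\le t'\le t+s}{\rm dist}\big(\gamma(t'),[x,x+s\zeta_t(x)]\big)=o(s),
\end{equation}
uniformly over admissible $\gamma$ with $\gamma(t)=x$. Take $t$ at which $\nu_t$ is finite and the $\gamma_i$ are differentiable, and which is a Lebesgue point of the functions
\[
t\mapsto\nu_t(\Bb(z,R))^{1/\alpha},\qquad
t\mapsto\nu_t\big(\Bb(\gamma_i(t),R)\setminus\{\gamma_i(t)\}\big)^{1/\alpha}
\]
for all $i$ and all rational $z,R$. If $x$ is none of the $\gamma_i(t)$, the first functions show that $\int_t^{t+s}|\dot\gamma|=o(s)$. If $x=\gamma_i(t)$, the second ones show that $\int_t^{t+s}|\dot\gamma|\one_{\gamma\ne\gamma_i}=o(s)$. Both bounds are uniform by equicontinuity. In the second case $\gamma(t')$ is within $o(s)$ of the last point at which $\gamma$ met $\gamma_i$. This proves \eqref{eq:straight}.

Let $\mu_t\,dt$ be the part of $\mu$ whose time marginal is absolutely continuous. Differentiating on rational balls again, we get, for almost every $t$, all $x$ and all $R$,
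\begin{equation}\label{eq:blow}
\limsup_{s\downarrow0}\frac{\mu([t,t+s]\times\Bb(x,Rs))}s\le\mu_t(\{x\}),\qquad
\kappa|\zeta_t(x)|^\alpha\le\mu_t(\{x\}).
\end{equation}

\emph{Step 2: few quantiles move together.} Restrict $\xi$ to a grid of spacing $\delta$. Fix $t$ as in Step~1 such that the $q_\xi$ are differentiable at $t$, and such that any two of the functions $q_\xi,\gamma_i^1$ that agree at $t$ have the same derivative there. Almost every $t$ qualifies. Group the grid points according to the value of $q_\xi(t)$.

Consider a group whose common derivative $\dot q$ is positive, and let $\xi$ be its least element. Let $x=\gamma(t)$, where $\gamma$ is a minimizer for $q_\xi(t)$, and let $\zeta=\zeta_t(x)$. Since $\gamma^1\ge q_\xi$, \eqref{eq:straight} forces $\zeta\ne0$. So $x=\gamma_i(t)$ for some $i$, and $\zeta^1=\dot q$.

Let $\lambda>\mu_t(\{x\})/(k|\zeta|^\alpha)$. As $k$ is not attainable, the property in Definition~\ref{def:att} fails for this $\lambda$ and some $\eta\in(0,1)$. Fix a small $s>0$, and start a particle at time $t$ from a point $y$ in a sufficiently small neighborhood of $x$, with $|y-x|\le\eta\dot qs/8$. By \eqref{eq:straight} and Corollary~\ref{cor:adm}, outside a negligible event it stays within $\eta\dot qs/8$ of $[x,x+s\zeta]$ up to time $t+s$. We may therefore cut off the drift outside $\Bb(y,2|\zeta|s)$ with negligible effect.

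Rescale by $|\zeta|s$ and $s$. Then $L'=L+O(1)$, and by \eqref{eq:blow} the energy is at most $k\lambda L'$ for large $j$. So the particle misses $\Bb(y+s\zeta,\eta|\zeta|s)$ with probability at least $e^{-(\lambda+o(1))L}$, uniformly in $y$. A particle that stays near the segment and misses this ball has
\[
X^1_{t+s}\le x^1+(1-\eta/2)\dot qs .
\]
The Markov property and the two bounds \eqref{eq:ldp} now give
\[
q_{\xi+\lambda}(t+s)\le x^1+(1-\eta/2)\dot qs
\]
for all small $s$. Hence no grid point $\xi'\ge\xi+\lambda$ belongs to the group. If the group has $n$ elements, then $(n-1)\delta\le\mu_t(\{x\})/(k|\zeta|^\alpha)$. With \eqref{eq:blow}, this gives
\[
n\delta\,\dot q^{\,\alpha}\le(1/k+\delta/\kappa)\,\mu_t(\{x\}).
\]

\emph{Step 3: summation.} Different groups give different points $x$. Therefore
\[
\delta\sum_\xi(\dot q_\xi(t))_+^\alpha\le(1/k+\delta/\kappa)\,\mu_t(\R^d).
\]
Integrate in $t$ and use Jensen's inequality. Then average over translates of the grid and let $\delta\to0$.
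\end{proof}

We need a version for arbitrary initial laws. Take $\lceil e^{\xi L}\rceil$ independent copies of a particle. Let $\Delta_\xi$ be the least of their first coordinates at time $1$, minus the least at time $0$. Write $E=\En(b)/L$, and let $\xi$ stay bounded. By Lemma~\ref{lem:disp} and a union bound,
\begin{equation}\label{eq:crude}
|\Delta_\xi|\le C(1+E)^{1/\alpha}
\end{equation}
outside a negligible event. By \eqref{eq:osc}, that event contributes $o(1)$ to $\E|\Delta_\xi|$ as long as $E$ is at most polynomial in $1/\sigma$.

\begin{Lemma}\label{lem:min}
Suppose that $k$ is not attainable, and fix $\bar\xi,M>0$. Uniformly over initial laws and drifts with $E\le M$, as $\sigma\to0$,
\[
\frac1{\bar\xi}\int_0^{\bar\xi}\E\Delta_\xi\,d\xi\le\Big(\frac E{k\bar\xi}\Big)^{1/\alpha}+o(1).
\]
\end{Lemma}
\begin{proof}
It suffices to prove this along a subsequence of any given sequence, and we may assume that $E$ converges. Fix $\epsilon\in(0,1)$. By Lemma~\ref{lem:disp}, outside a negligible event every copy moves by at most some $R=R(M)$. Moreover, a copy started at $y$ moves by at most $2\epsilon$ unless
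\[
\mu^b([0,1]\times\Bb(y,R+1))\ge\kappa(\epsilon/2)^\alpha .
\]
These points $y$ are covered by a bounded number of balls of radius $2R+2$. Along a subsequence they are therefore covered by a fixed number of balls $K^a$ of fixed radius, whose mutual distances tend to infinity.

For each $a$, translate $K^a$ to the origin, restrict the initial law to it, and extract $\mu^a$, $\xi_0^a$ and $q^a_\xi$ as above. The masses of the $\mu^a$ add up to at most $\lim E$. By \eqref{eq:ldp}, if $\xi<\xi^a_0$, then with probability tending to $1$ no copy starts in $K^a$. If $\xi>\xi_0^a$ is a continuity point of the monotone functions $\xi\mapsto q^a_\xi(0),q^a_\xi(1)$, the least first coordinates of the copies started in $K^a$, at times $0$ and $1$, converge in probability to these two values.

Considering the copy that is initially leftmost, we conclude that for almost every $\xi$,
\[
\big(\limsup\E\Delta_\xi\big)_+^\alpha\le(2\epsilon)^\alpha+\sum_{a:\,\xi_0^a<\xi}\big(q^a_\xi(1)-q_\xi^a(0)\big)_+^\alpha .
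\]
Apply Fatou's lemma, Jensen's inequality and Lemma~\ref{lem:levels}, and let $\epsilon\to0$.
\end{proof}

\subsection{Conditioning on arrival}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Suppose that $k>\kappa$ is not attainable, and let $\kappa<k'<k$. There are $\theta>0$, a sequence $\sigma\to0$, and drifts with
\[
\En(b)\le k'L,\qquad X_0=0,\qquad \Pp(X_1^1\ge1)\ge\theta .
\]
To see this, start from nearly optimal drifts in \eqref{eq:kappa}. By Lemma~\ref{lem:disp}, a particle that leaves the unit ball has, outside a negligible event, a component at least $1-\epsilon$ in one of finitely many fixed directions at one of finitely many fixed times. Choose the likeliest direction and time, rotate, and rescale by \eqref{eq:scale}.

Let $Q$ be the law conditioned on $X^1_1\ge1$. Fix a small $\eta>0$, and cut $[0,1]$ into $n=\lfloor e^{(1-\eta)L}\rfloor$ equal windows. Rescale each by $\ell=s=1/n$, so that $L'=\eta L+o(1)$. Let $E_i$ be the rescaled energy of window $i$ divided by $L'$. The average of the $E_i$ is at most $k'/\eta+o(1)$.

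Set $\bar\xi=(1-2\eta)/\eta$, so that $e^{\bar\xi L'}=o(n)$. Let $D_i$ be the left side of Lemma~\ref{lem:min} in the rescaled window $i$, computed with independent copies of law $Q$. Every such copy goes from $0$ to $\{x^1\ge1\}$, and the increments of the minimum telescope. Thus
\begin{equation}\label{eq:tele}
\frac1n\sum_iD_i\ge1 .
\end{equation}
Since $Q\le\Pp/\theta$, the union bound behind \eqref{eq:crude} also holds under $Q$. Hence $D_i\le C(1+E_i)^{1/\alpha}$.

Let $Q_i$ be the law that follows $Q$ up to the beginning of window $i$, and then the unconditioned dynamics. Let $H_i$ be the relative entropy of $Q$ with respect to $Q_i$, for paths observed up to the end of that window. By the chain rule, $\sum_iH_i\le\log(1/\theta)$. The windows with $E_i>M$ or $H_i>M/n$ therefore contribute at most $C_{\eta,\theta}M^{1/\alpha-1}$ to \eqref{eq:tele}.

In any other window, Pinsker's inequality shows that $o(n)$ independent copies under $Q$ and under $Q_i$ are at total variation distance $o(1)$. Lemma~\ref{lem:min} applies under $Q_i$, so $D_i\le(E_i/(k\bar\xi))^{1/\alpha}+o(1)$ uniformly. Use Jensen's inequality, and let $\sigma\to0$ and then $M\to\infty$. We obtain
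\[
1\le\frac{k'}{(1-2\eta)k},
\]
which is false for small $\eta$. The statement about carriers follows from Proposition~\ref{prop:att}.
\end{proof}

\section{From particles to shapes}\label{sec:shapes}

\begin{proof}[Proof of Proposition~\ref{prop:pack}]
A path from $x_i$ to $\partial A$ spends at least $\delta(x_i)^\alpha$ inside its own ball, by H\"older's inequality. So $\mathcal P\le\St$.

Given a finite $F\subset\Omega$, Vitali's lemma provides $x_i\in F$ with disjoint balls and $F\subset\bigcup\Bb(x_i,3\delta(x_i))$. Assign each point of $F$ to one of these larger balls. In time $1/2$, merge the points assigned to $x_i$ at $x_i$, by the dyadic schedule in a cube of side $6\delta(x_i)$. Reaching the centers of a deep enough generation costs arbitrarily little. Then move from $x_i$ straight to $\partial A$. By \eqref{eq:dyadic} the cost is at most $C\sum\delta(x_i)^\alpha$. Finally $\mathcal P<\infty$, because $\alpha>d$ and the disjoint balls lie in a bounded set.
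\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Upper bound.} Fix $\epsilon>0$. Choose finitely many disjoint closed cubes of side $\ell$ in $\Omega$ that cover it up to measure $\epsilon$. Gather them to their centers in time $\epsilon$ by Corollary~\ref{cor:gather}. The energy is at most $C\ell^{\alpha-d}\epsilon^{1-\alpha}L\le\epsilon L$ if $\ell$ is small.

Join the centers to $\partial A$ by paths of cost at most $\St(A,B)+\epsilon$. The following changes do not increase the cost.
\begin{enumerate}[nosep]
\item Stop each path when it first comes within a small distance $\eta$ of $\partial A$. Paths from opposite sides of $\partial A$ then never meet.
\item Taking the paths in order, let each follow the first earlier path that it meets. Paths that meet then stay together.
\item Between consecutive merging times, replace each path by its chord, traversed uniformly.
\end{enumerate}
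Next, perturb the end points of the distinct chords slightly and independently, leaving the cube centers fixed. As $d\ge2$, we can arrange that simultaneously moving points never collide and that no three perturbed points are collinear.

Insert a pause at each merging time. During it, move the end of each chord to the beginning of its successor, one at a time. In a last pause, move each final point in turn to a generic point on the other side of $\partial A$, at distance at most $3\eta$. Let the pauses last $\epsilon$ in total. Their cost is at most $\epsilon$ if $\eta$ and the perturbations are small.

Perform these finitely many moves with carriers of price $\kappa+\epsilon$ and $\lambda=\epsilon$. Simultaneous carriers do not interfere. Indeed, outside a negligible event, a particle that one carrier delivers from its origin is at each time within $2\sigma^{1/3}$ of both a past and a future position of the moving point, hence of the present one. Compressing the duration $1+2\epsilon$ to $1$, we obtain for all small $\sigma$ a drift with
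\[
\En(b)\le\big(\kappa\,\St(A,B)+O(\epsilon)\big)L .
\]

With probability tending to $1$, a particle started in a cube ends on the other side of $\partial A$. A particle started off the cubes, the finitely many segments used and $\partial A$ ends on its own side, also with probability tending to $1$. Lemma~\ref{lem:FK} and dominated convergence, with Gaussian tails far away, give
\[
\limsup_{\sigma\to0}\|f(1)-\one_B\|_{L^{r^*}}^{r^*}\le\limsup_{\sigma\to0}\|f(1)-\one_B\|_{L^1}\le e^W\epsilon .
\]
The corresponding controls have $v=0$ and $\|u\|^p\le(\sigma^{2d}\En(b))^{p/r}$. Letting $\epsilon\to0$, we find for every $\omega$ and every $p\le r$ that
\[
\limsup_{\sigma\to0}\frac{\rho_{\sigma,\omega}(A,B)}{(\sigma^{2d}L)^{p/r}}\le C_{\rm top}\big(\kappa\,\St(A,B)\big)^{p/r}.
\]

\emph{Lower bound.} Let $\Gamma<\infty$ be the first double limit, which exists by monotonicity in $\omega$. Choose $\omega_j\to\infty$, $\sigma_j\to0$, and controls $(u_j,v_j)$ whose normalized costs tend to $\Gamma$. Then $f_j(1)\to\one_B$ in $L^{r^*}$. By Lemma~\ref{lem:FK}, each $x\in\Omega$ is a limit of points $x_j$ from which the particle with drift \eqref{eq:bu} meets $\partial A$ with probability at least $c>0$.

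Cut off $v_j$ outside a large ball $\Bb(0,R)$, and call the new drift $b_j$. The new particle meets $\partial A\cup\partial\Bb(0,R)$ with probability at least $c$, and
\[
\|b_j\|^p\le C_R(\Gamma+o(1))(\sigma_j^{2d}L)^{p/r}.
\]
If $A\ne B$, then $\Omega\neq\emptyset$, and Proposition~\ref{prop:speed} gives $\Gamma>0$. This settles the case $p<r$.

Let $p=r$. Along a subsequence, the energy measures of $b_j$ converge vaguely to some $\mu$, and the measures $\sigma_j^{-2d}L^{-1}|u_j(1-t,x)|^r\,dt\,dx$ converge vaguely to some $\mu'$ of mass at most $\Gamma/C_{\rm top}$. Since $V$ embeds in $L^\infty$, the energy measure of $v_j$ gives mass at most $C\delta^d$ to the tube of radius $\delta$ about any continuous path. From
\[
|b_j|^r\le(1+\epsilon)|u_j|^r+C_\epsilon|v_j|^r
\]
(with time reversed on the right) it follows that $\mu\le\mu'$ on the graph of every such path. So admissible paths satisfy $\kappa\nu_\gamma\le\mu'$.

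In particular their length is at most $(\Gamma/(\kappa C_{\rm top}))^{1/\alpha}$. If $R$ was chosen large enough, those starting in $\Omega$ do not reach $\partial\Bb(0,R)$. By Corollary~\ref{cor:adm}, every $x\in\Omega$ is then the origin of an admissible path that meets $\partial A$, and we stop the path there. Every finite family of these paths has cost at most $\Gamma/(\kappa C_{\rm top})$. Hence $\Gamma\ge\kappa C_{\rm top}\St(A,B)$.
\end{proof}

\section{Summary}

For $p=r>2d$ and the end-point penalty of Definition~\ref{def:main}, the Allen--Cahn discrepancy has order $\sigma^{2d}\log(1/\sigma)$, and its leading term is a dynamic Steiner cost. That term does not depend on the reaction strength or on the space of smooth vector fields, as long as these are fixed. It charges a small new component for its distance from the initial shape, and charges almost nothing for removing it. For $p<r$ we have determined only the order of the cost. We have not computed $\kappa$, and we have not treated $r\le2d$, $p>r$, or parameters $W$ and $C_{\rm top}$ that grow as $\sigma\to0$.

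\begin{thebibliography}{99}
\bibitem{BLM} M.~Bonnivard, A.~Lemenant, V.~Millot. On a phase field approximation of the planar Steiner problem: existence, regularity, and asymptotic of minimizers. arXiv:1611.07875.
\bibitem{BBS} L.~Brasco, G.~Buttazzo, F.~Santambrogio. A Benamou--Brenier approach to branched transport. \emph{SIAM J. Math. Anal.} 43 (2011).
\bibitem{CFM} A.~Chambolle, L.~Ferrari, B.~Merlet. A simple phase-field approximation of the Steiner problem in dimension two. arXiv:1609.00519.
\bibitem{DZ} A.~Dembo, O.~Zeitouni. \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.
\bibitem{FPR} L.~Florescu, Y.~Peres, M.~Z.~R\'acz. Optimal control for diffusions on graphs. arXiv:1703.09892.
\bibitem{KORV} R.~V.~Kohn, F.~Otto, M.~G.~Reznikoff, E.~Vanden-Eijnden. Action minimization and sharp-interface limits for the stochastic Allen--Cahn equation. \emph{Comm. Pure Appl. Math.} 60 (2007).
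\bibitem{KR} N.~V.~Krylov, M.~R\"ockner. Strong solutions of stochastic equations with singular time dependent drift. \emph{Probab. Theory Related Fields} 131 (2005).
\bibitem{LS} C.~Ling, M.~Scheutzow. Expansion and attraction of RDS: long time behavior of the solution to singular SDE. arXiv:2211.14202.
\bibitem{MSM} F.~Maddalena, S.~Solimini, J.-M.~Morel. A variational model of irrigation patterns. \emph{Interfaces Free Bound.} 5 (2003).
\bibitem{MM} P.~W.~Michor, D.~Mumford. Vanishing geodesic distance on spaces of submanifolds and diffeomorphisms. \emph{Doc. Math.} 10 (2005).
\bibitem{MR} L.~Mugnai, M.~R\"oger. The Allen--Cahn action functional in higher dimensions. \emph{Interfaces Free Bound.} 10 (2008).
\bibitem{vN} J.~von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In \emph{Automata Studies}, Princeton University Press, 1956.
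\bibitem{San} F.~Santambrogio. A Modica--Mortola approximation for branched transport. arXiv:0909.2930.
\bibitem{SDY} D.~Solano, J.~Darbon, L.~Younes. Shape alignment via Allen--Cahn nonlinear-convection. arXiv:2504.16281.
\bibitem{TY} A.~Trouv\'e, L.~Younes. Metamorphoses through Lie group action. \emph{Found. Comput. Math.} 5 (2005).
\bibitem{Wang} F.-Y.~Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. \emph{Probab. Theory Related Fields} 109 (1997).
\bibitem{Xia} Q.~Xia. Optimal paths related to transport problems. \emph{Commun. Contemp. Math.} 5 (2003).
\bibitem{Younes} L.~Younes. \emph{Shapes and Diffeomorphisms}, 2nd ed. Springer, 2019.
\end{thebibliography}

\end{document}
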